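\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\hEll}{\widehat{\mathcal{L}}_n}
\newcommand{\Pn}{\widehat{\mathrm{P}}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}_G}
\newcommand{\chif}{\chi_f^{(d)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the PAC-Bayesian bound\\ under graph-mixing dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
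\maketitle

\begin{abstract}
Ab\'el\`es, Clerico, and Neu obtained a generalization bound for data whose
dependencies fade with the distance in a graph. Their derivation combines an
online game on the graph, a regret bound for coin betting, and a concentration
inequality. We give a direct proof, shorter than a page, from Hoeffding's lemma
and the inequalities of Jensen and Markov. It uses the same hypotheses and
improves the constants. The key step is to average an exponential moment over the
integer parameters $j$ with weights $2^{-j}$, which adapts to the posterior at the
price of an additive constant. We also show that an intermediate claim of the
original derivation fails as stated, and we provide a replacement.
\end{abstract}

\section{INTRODUCTION}

Suppose that a model is fitted to readings from a network of weather stations.
Nearby stations record similar conditions, while remote ones say little about each
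other. The data are therefore worth less than an independent sample of the same
size, and a guarantee on the fitted model should say how much less.

\citet{acn25graph} answered this question for data indexed by the $n$ vertices of
a graph. Let $\phi_d$ measure the dependence that remains at distance $d$, and let
$\chif$ be the fractional number of colors needed to keep vertices of equal color
at distance at least $d$. Their main result (Corollary~2; we use the numbering of
the arXiv version) concerns losses in $[0,1]$ and a prior $P$. It states that, with
probability at least $1-\delta$, the population and empirical losses of every
posterior $\Pn$ satisfy
\begin{equation}\label{eq:source}
\Ell(\Pn)\le \hEll(\Pn)+\phi_d+
\left(\sqrt{3\KL(\Pn|P)+9}+\sqrt{\tfrac12\log\tfrac1\delta}\right)
\sqrt{\frac{\chif}{n}}\,.
\end{equation}

The only earlier derivation of \eqref{eq:source} that we know of is the original
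one, which follows the online-to-PAC method of \citet{lugosi2023}. It splits the
generalization error into the regret and the total gain of an online player, who
may not look at nearby vertices. Such a player is assembled from copies of the
coin-betting algorithm of \citet{orabona2016}, whose regret bound is imported and
then transferred to the graph. Finally, the mixing condition is passed from the
data to the player's gains, and a concentration inequality is proved for these.

Here we dispense with the game, the algorithm, and both transfer arguments. We
bound one exponential moment for a fixed hypothesis (Lemma~\ref{lem:mgf}), average
it, and change measure (Theorem~\ref{thm:main}). These two steps and the two
textbook inequalities of Section~\ref{sec:two} make up the entire proof.

This outline is the classical PAC-Bayesian one
\citep{mcallester1999,catoni2007,chugg2023}. Handling a dependent sum by convexity
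goes back to \citet{hoeffding1963}, and the use of fractional colorings to
\citet{janson2004}. Lemma~\ref{lem:mgf} is the moment bound behind Proposition~1 of
\citet{acn25graph}, which they prove with Janson's tuned weights and the
Cauchy--Schwarz inequality. We need neither, because we subtract the variance term
at each vertex before averaging. For ordinary dependency graphs,
\citet{pelekis2015} had already avoided the tuning through a H\"older-type
inequality. The closest direct PAC-Bayesian analysis is that of
\citet{ralaivola2010}, who average over color classes with the same weights as we
do. Their chromatic bound requires independence within each class and contains a
term logarithmic in the sample size, so it does not give \eqref{eq:source}.

The remaining obstacle is that the best parameter in the exponential moment depends
on the posterior, and hence on the data. The usual remedy is a weighted union bound
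over a grid \citep{catoni2007}; priors on the learning rate play the same role in
online learning \citep{koolen2015}. The customary grids add $\log n$ or
$\log\log n$ to the relative entropy \citep{alquier2024,acn25time}, or inflate the
coefficient of the confidence term \citep{seldin2012}. Neither loss is allowed in
\eqref{eq:source}. \citet{rodriguez2024} propose another remedy, which discretizes
events rather than parameters. Our only addition to these techniques is the choice
of grid and weights. If the parameter $j$ has weight $2^{-j}$, the penalty is
$j\log 2$. The change-of-measure inequality is then divided by $j$, and only
$\log 2$ is left.

\section{THE GENERALIZATION PROBLEM}

The training set $S_n=(Z_1,\dots,Z_n)$ consists of possibly dependent random
elements of a measurable space $\Z$, each with law $\mu$. Hypotheses belong to a
measurable space $\W$, and the loss $\ell:\W\times\Z\to[0,1]$ is jointly
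measurable. The population and empirical losses are
\[
\Ell(w)=\int\ell(w,z)\,\mu(\mathrm dz)\,,\qquad
\hEll(w)=\frac1n\sum_{t=1}^n\ell(w,Z_t)\,.
\]
Let $\Delta_\W$ be the set of probability measures on $\W$. For $Q\in\Delta_\W$ we
write $\ip Qf=\int f\,\mathrm dQ$, $\Ell(Q)=\ip Q\Ell$, and
$\hEll(Q)=\ip Q{\hEll}$. The relative entropy is
$\KL(Q|P)=\ip Q{\log\frac{\mathrm dQ}{\mathrm dP}}$ if $Q\ll P$, and $+\infty$
otherwise.

A learning algorithm maps $S_n$ to a posterior $\Pn\in\Delta_\W$, whereas a prior
$P\in\Delta_\W$ is fixed in advance. Our bounds hold on one event for all
$Q\in\Delta_\W$, so they cover all algorithms at once.

\section{TECHNICAL TOOLS}

\subsection{Basic definitions}

Let $G$ be a graph with vertex set $[n]=\{1,\dots,n\}$ and shortest-path distance
$\dist$, which is infinite between different components. For an integer $d\ge1$, a
set of vertices is \emph{$d$-stable} if its distinct elements are at distance at
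least $d$ from one another.

\begin{definition}
A \emph{$d$-stable fractional partition} is a finite family $\{(a_k,I_k)\}_k$ of
weights $a_k>0$ and non-empty $d$-stable sets $I_k$, with
$\sum_{k:v\in I_k}a_k=1$ for every vertex $v$. The least possible total weight
$\sum_ka_k$ is the \emph{fractional $d$-chromatic number} $\chif$.
\end{definition}

Whenever $d$ is fixed, we abbreviate $\chi=\chif$ and fix a partition of total
weight $\chi$. Exchanging the order of summation gives, for any real numbers $x_v$,
\begin{equation}\label{eq:split}
\sum_{v=1}^n x_v=\sum_k a_k\sum_{v\in I_k}x_v\,.
\end{equation}

\subsection{Two elementary inequalities}\label{sec:two}

The first is the lemma of \citet{hoeffding1963}. If the conditional law of a
bounded variable $X$ given a $\sigma$-field $\F$ is supported in an interval of
length one, then
\begin{equation}\label{eq:hoeffding}
\E[e^{\eta X}\mid\F]\le\exp\big(\eta\,\E[X\mid\F]+\eta^2/8\big)
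\qquad\text{for }\eta>0\,.
\end{equation}
This is Taylor's formula for the logarithm of the left side. Its second derivative
in $\eta$ is the variance of a law on that interval, and so is at most $1/4$.

The second is the change-of-measure inequality \citep{donsker1975}. For bounded
measurable $f$,
\begin{equation}\label{eq:dv}
\ip Qf\le\KL(Q|P)+\log\ip P{e^f}\,.
\end{equation}
Indeed, if $\KL(Q|P)<\infty$ and $q=\mathrm dQ/\mathrm dP$, Jensen's inequality
gives $\ip Q{\log(e^f/q)}\le\log\ip Q{e^f/q}\le\log\ip P{e^f}$.

\subsection[(G,phi)-mixing processes]{$(G,\phi)$-mixing processes}

\begin{definition}[\citealp{acn25graph}]
Let $\phi=(\phi_d)_{d\ge1}$ be non-negative and non-increasing. A family
$(X_v)_{v\in[n]}$ of centered random variables is \emph{$(G,\phi)$-mixing} if, for
all $v$ and $d$, almost surely
\[
\E[X_v\mid\F_{v,d}]\le\phi_d\,,\qquad\text{where }
\F_{v,d}=\sigma\big(X_u:\dist(u,v)\ge d\big)\,.
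\]
\end{definition}

The generalization bounds below are trivial when $\phi_d=+\infty$, so we only
consider $d$ with $\phi_d$ finite.

\begin{lemma}\label{lem:mgf}
Let $(X_v)$ be $(G,\phi)$-mixing, with each $X_v$ in an interval of length one. Fix
$d$ and set $Y=\frac1{\sqrt{n\chi}}\sum_v(X_v-\phi_d)$. Then
$\E\big[e^{\lambda Y-\lambda^2/8}\big]\le1$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
Let $\eta=\lambda\sqrt{\chi/n}$ and $\xi_v=\eta(X_v-\phi_d)-\eta^2/8$, so that
$\lambda Y-\lambda^2/8=\frac1\chi\sum_v\xi_v$. By \eqref{eq:hoeffding} and the
mixing condition, $\E[e^{\xi_v}\mid\F_{v,d}]\le1$. If $I$ is $d$-stable and
$v\in I$, then $\xi_u$ is $\F_{v,d}$-measurable for every other $u\in I$. Removing
the vertices one at a time, we get
\[
\E\big[e^{\sum_{u\in I}\xi_u}\big]\le
\E\big[e^{\sum_{u\in I\setminus\{v\}}\xi_u}\big]\le\dots\le1\,.
\]
The weights $a_k/\chi$ sum to one, so \eqref{eq:split} and the convexity of the
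exponential yield
\[
\E\big[e^{\frac1\chi\sum_v\xi_v}\big]\le
\sum_k\frac{a_k}\chi\,\E\big[e^{\sum_{v\in I_k}\xi_v}\big]\le1\,.\qedhere
\]
\end{proof}

\section{GENERALIZATION BOUNDS UNDER GRAPH-MIXING}

\subsection{The main bound}

We work under Assumption~1 of \citet{acn25graph}, labelling each vertex by the
index of its data point.

\begin{assumption}\label{ass:mix}
There are a graph $G$ on $[n]$ and a sequence $\phi$ such that, for each fixed
$w\in\W$, the variables $X_v(w)=\Ell(w)-\ell(w,Z_v)$ form a $(G,\phi)$-mixing
family.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:mix} hold, and fix $d\ge1$, $\delta\in(0,1)$, and a prior
$P$. With probability at least $1-\delta$, all $Q\in\Delta_\W$ satisfy
\[
\Ell(Q)\le\hEll(Q)+\phi_d+
\left(\sqrt{\frac{\KL(Q|P)+\log\frac1\delta}2}+1\right)\sqrt{\frac{\chif}n}\,.
\]
\end{theorem}

\begin{proof}
For each $w$, the $X_v(w)$ lie in $[\Ell(w)-1,\Ell(w)]$, so Lemma~\ref{lem:mgf}
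applies to $Y(w)=\sqrt{n/\chi}\,\big(\Ell(w)-\hEll(w)-\phi_d\big)$. By Tonelli's
theorem, the non-negative variable
\[
U=\sum_{j=1}^\infty2^{-j}\,\big\langle P,e^{jY-j^2/8}\big\rangle
\]
has mean at most one. By Markov's inequality, $U\le1/\delta$ with probability at
least $1-\delta$. On this event, $\ip P{e^{jY}}\le2^je^{j^2/8}/\delta$ for every
integer $j\ge1$.

Now take any $Q$ and put $c=\KL(Q|P)+\log\frac1\delta>0$, which we may assume
finite. Applying \eqref{eq:dv} to $f=jY$ and dividing by $j$ gives
\[
\ip QY\le\frac cj+\frac j8+\log2\,.
\]
For $j=\lceil\sqrt{8c}\,\rceil$, the right side is at most
$\sqrt{c/2}+\frac18+\log2<\sqrt{c/2}+1$. Multiplying by $\sqrt{\chi/n}$ finishes
the proof.
\end{proof}

\begin{corollary}[Corollary~2 of \citealp{acn25graph}]\label{cor:source}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
inequality \eqref{eq:source} holds for all learning algorithms simultaneously.
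\end{corollary}

\begin{proof}
Let $K=\KL(\Pn|P)$ and $L=\log\frac1\delta$. Then
$\sqrt{(K+L)/2}\le\sqrt{K/2}+\sqrt{L/2}$, and
$\sqrt{K/2}+1\le\sqrt{K+2}\le\sqrt{3K+9}$.
\end{proof}

This completes the proof of \eqref{eq:source}. The applications in
\citet{acn25graph} to time series and spatial grids follow with the improved
constants, since coloring each coordinate modulo $d$ gives $\chif\le d$ on a path
and $\chif\le d^2$ on a rectangular grid.

\subsection{Relation to the online-to-PAC reduction}\label{sec:online}

\citet{acn25graph} reach \eqref{eq:source} through their Theorem~2, which we have
not used. We now explain what holds of that statement.

An online strategy $\Pi$ selects $\pi_t\in\Delta_\W$ as a measurable function of
$Z_1,\dots,Z_{t-1}$ and gains $\ip{\pi_t}{X_t}$. It is \emph{$d$-sheltered} if
$\pi_t$ uses only those past observations that are at distance at least $d$ from
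$t$. Its total gain is $M_\Pi=\sum_{t\le n}\ip{\pi_t}{X_t}$, and its regret after
$T$ rounds is $\mathrm R_{\Pi,T}(Q)=\sum_{t\le T}\ip{Q-\pi_t}{X_t}$. Adding the two
gives
\[
n\big(\Ell(Q)-\hEll(Q)\big)=\sum_{t=1}^n\ip Q{X_t}=\mathrm R_{\Pi,n}(Q)+M_\Pi\,.
\]
This identity of \citet{lugosi2023} is the first assertion of their Theorem~2, up
to a misprinted sign of the gains. The second assertion is that the gains of
\emph{every} $d$-sheltered strategy form a mixing family on $G$, with the same
coefficients as the data at distances $d$ and beyond. This is false under either
sign convention, as the parity trick familiar from hat-guessing puzzles shows.

\paragraph{A counterexample.}
Let $n=2r$ with $r\ge2$, and let $G$ be the matching with edges $\{i,r+i\}$. Set
$Z_i=Z_{r+i}=\varepsilon_i$, where $\varepsilon_1,\dots,\varepsilon_r$ are
independent uniform signs. Take $\W=\{-1,1\}$ and $\ell(w,z)=(1-wz)/2$, so that
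$X_v(w)=wZ_v/2$. Then $\chi_f^{(2)}=2$, and Assumption~\ref{ass:mix} holds with
$\phi_1=1/2$ and $\phi_d=0$ for $d\ge2$.

In the first $r$ rounds, play the uniform distribution and gain zero. In round
$r+i$, play the point mass at $\prod_{j\ne i}\varepsilon_j$. This strategy is
$2$-sheltered, and each of its last $r$ gains equals
$\frac12\prod_{j=1}^r\varepsilon_j$. The gain at $r+1$ is thus determined by the
gain at $r+2$, a vertex at infinite distance. Its conditional mean is $\pm\frac12$
with equal probabilities, whereas the assertion bounds it by $\phi_2=0$. Moreover,
$M_\Pi/n=\pm\frac14$ however large $n$ is, so the total gain does not concentrate.

\paragraph{A replacement.}
The purpose of the second assertion is to turn arbitrary regret bounds into
generalization bounds. This can still be done for the particular players built in
Proposition~2 of \citet{acn25graph}. Since a player sees the losses of all
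hypotheses, the mixing condition has to be imposed jointly. Let
$\G_{v,d}=\sigma(Z_u:\dist(u,v)\ge d)$, and suppose that each $Z_v$ has a regular
conditional law $\nu_v$ given $\G_{v,d}$ such that, almost surely,
\begin{equation}\label{eq:joint}
\Ell(w)-\int\ell(w,z)\,\nu_v(\mathrm dz)\le\phi_d\qquad\text{for all }w\in\W\,.
\end{equation}

\begin{proposition}\label{prop:regret}
Assume \eqref{eq:joint} and fix $\delta\in(0,1)$. Suppose that some strategy
satisfies $\mathrm R_{\Pi,T}(Q)\le F_Q(T)$ for all data sequences, all $Q$, and all
$T\in[n]$, where each $F_Q$ is concave on $[1,n]$. Then, with probability at least
$1-\delta$, all $Q\in\Delta_\W$ satisfy
\[
\Ell(Q)\le\hEll(Q)+\phi_d+\frac\chi n\,F_Q\Big(\frac n\chi\Big)
+\sqrt{\frac{\chi}{2n}\log\frac1\delta}\,.
\]
\end{proposition}

The proof, in Appendix~\ref{app:regret}, repeats the argument of
Lemma~\ref{lem:mgf}. Appendix~\ref{app:joint} shows that the conclusion can fail if
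\eqref{eq:joint} is weakened to Assumption~\ref{ass:mix}. Theorem~\ref{thm:main}
and Corollary~\ref{cor:source} do not need \eqref{eq:joint}, because their proof
only conditions on the losses of one fixed hypothesis.

\section{CONCLUSION}

The graph-mixing bound \eqref{eq:source} follows from one exponential moment and
one change of measure, with no regret analysis. We close with two comments.

\paragraph{The tightness of the constant.}
The factor $1/2$ under the square root in Theorem~\ref{thm:main} cannot be lowered.
Take a single hypothesis, $d=2$, and $m$ disjoint cliques of equal size. Let the
losses in each clique all equal one fair bit, drawn independently across cliques.
As $m\to\infty$, the variable $Y$ converges in law to a centered Gaussian of
variance $1/4$. The $(1-\delta)$-quantile of this law is asymptotic to
$\sqrt{\frac12\log\frac1\delta}$ as $\delta\to0$. We have not optimized the
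additive constant.

\paragraph{Online learning on graphs.}
Regret analysis remains useful for complexity measures other than the relative
entropy, through Proposition~\ref{prop:regret}. The counterexample, which also
satisfies \eqref{eq:joint}, shows that sheltering alone is not enough for this
purpose. It would be interesting to know which sheltered strategies, beyond
averages over stable sets, have a total gain that concentrates.

\begin{thebibliography}{99}

\bibitem[Ab\'el\`es et~al.(2025a)]{acn25graph}
Ab\'el\`es, B., Clerico, E., and Neu, G. (2025a).
Online-to-PAC generalization bounds under graph-mixing dependencies.
\emph{AISTATS}, PMLR 258:3376--3384. arXiv:2410.08977.

\bibitem[Ab\'el\`es et~al.(2025b)]{acn25time}
Ab\'el\`es, B., Clerico, E., and Neu, G. (2025b).
Generalization bounds for mixing processes via delayed online-to-PAC conversions.
\emph{ALT}, PMLR 272:23--40.

\bibitem[Alquier(2024)]{alquier2024}
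Alquier, P. (2024).
User-friendly introduction to PAC-Bayes bounds.
\emph{Foundations and Trends in Machine Learning}, 17(2):174--303.

\bibitem[Catoni(2007)]{catoni2007}
Catoni, O. (2007).
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical
Learning}. Institute of Mathematical Statistics.

\bibitem[Chugg et~al.(2023)]{chugg2023}
Chugg, B., Wang, H., and Ramdas, A. (2023).
A unified recipe for deriving (time-uniform) PAC-Bayes bounds.
\emph{Journal of Machine Learning Research}, 24.

\bibitem[Donsker and Varadhan(1975)]{donsker1975}
Donsker, M.~D. and Varadhan, S.~R.~S. (1975).
Asymptotic evaluation of certain Markov process expectations for large time, I.
\emph{Communications on Pure and Applied Mathematics}, 28(1):1--47.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30.

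\bibitem[Janson(2004)]{janson2004}
Janson, S. (2004).
Large deviations for sums of partly dependent random variables.
\emph{Random Structures \& Algorithms}, 24(3):234--248.

\bibitem[Koolen and van Erven(2015)]{koolen2015}
Koolen, W.~M. and van Erven, T. (2015).
Second-order quantile methods for experts and combinatorial games. \emph{COLT}.

\bibitem[Lugosi and Neu(2023)]{lugosi2023}
Lugosi, G. and Neu, G. (2023).
Online-to-PAC conversions: Generalization bounds via regret analysis.
\emph{arXiv:2305.19674}.

\bibitem[McAllester(1999)]{mcallester1999}
McAllester, D.~A. (1999).
PAC-Bayesian model averaging. \emph{COLT}.

\bibitem[Orabona and P\'al(2016)]{orabona2016}
Orabona, F. and P\'al, D. (2016).
Coin betting and parameter-free online learning. \emph{NeurIPS}.

\bibitem[Pelekis et~al.(2015)]{pelekis2015}
Pelekis, C., Ramon, J., and Wang, Y. (2015).
H\"older-type inequalities and their applications to concentration and correlation
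bounds. \emph{arXiv:1511.07204}.

\bibitem[Ralaivola et~al.(2010)]{ralaivola2010}
Ralaivola, L., Szafranski, M., and Stempfel, G. (2010).
Chromatic PAC-Bayes bounds for non-IID data: Applications to ranking and stationary
$\beta$-mixing processes.
\emph{Journal of Machine Learning Research}, 11:1927--1956.

\bibitem[Rodr\'iguez-G\'alvez et~al.(2024)]{rodriguez2024}
Rodr\'iguez-G\'alvez, B., Thobaben, R., and Skoglund, M. (2024).
More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors,
to anytime validity. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Seldin et~al.(2012)]{seldin2012}
Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P.
(2012). PAC-Bayesian inequalities for martingales.
\emph{IEEE Transactions on Information Theory}, 58(12):7086--7093.

\end{thebibliography}

\newpage
\section*{Supplementary material}
\appendix
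\section{Omitted proofs}

This appendix supports Section~\ref{sec:online} only. It plays no part in the proof
of Theorem~\ref{thm:main} or Corollary~\ref{cor:source}.

\subsection[Proof of Proposition 1]{Proof of Proposition~\ref{prop:regret}}
\label{app:regret}

Following \citet{acn25graph}, run a separate copy of the strategy on each $I_k$,
visiting its vertices in increasing order. Let $\pi_{k,v}$ be the play of copy $k$
at $v$, and put $M=\sum_ka_k\sum_{v\in I_k}\ip{\pi_{k,v}}{X_v}$. This is the total
gain of their sheltered player $\pi_v=\sum_{k:v\in I_k}a_k\pi_{k,v}$. Identity
\eqref{eq:split} gives $\sum_ka_k|I_k|=n$. Using it again, together with the regret
bound and concavity, we find
\begin{equation}\label{eq:regretsum}
n\big(\Ell(Q)-\hEll(Q)\big)=\sum_ka_k\sum_{v\in I_k}\ip Q{X_v}
\le M+\sum_ka_kF_Q(|I_k|)\le M+\chi F_Q(n/\chi)\,.
\end{equation}

It remains to bound $M$. For $\eta>0$, let
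$\xi_{k,v}=\eta(\ip{\pi_{k,v}}{X_v}-\phi_d)-\eta^2/8$. The play $\pi_{k,v}$ is
$\G_{v,d}$-measurable. Given $\G_{v,d}$, the gain $\ip{\pi_{k,v}}{X_v}$ therefore
lies in the unit interval $[\Ell(\pi_{k,v})-1,\Ell(\pi_{k,v})]$, and its mean is at
most $\phi_d$ by \eqref{eq:joint} and Fubini's theorem. Hence
$\E[e^{\xi_{k,v}}\mid\G_{v,d}]\le1$ by \eqref{eq:hoeffding}.

The variables $\xi_{k,u}$ with $u\in I_k$ and $u<v$ are also
$\G_{v,d}$-measurable. Removing the vertices of $I_k$ from last to first gives
$\E[\exp(\sum_{v\in I_k}\xi_{k,v})]\le1$. By convexity,
\[
\E\left[\exp\left(\frac{\eta(M-n\phi_d)-n\eta^2/8}{\chi}\right)\right]
=\E\left[\exp\left(\sum_k\frac{a_k}\chi\sum_{v\in I_k}\xi_{k,v}\right)\right]\le1\,.
\]
Choose $\eta=\sqrt{8\chi\log(1/\delta)/n}$. Markov's inequality shows that
$M\le n\phi_d+\sqrt{n\chi\log(1/\delta)/2}$ with probability at least $1-\delta$.
Substituting this into \eqref{eq:regretsum} proves the claim. \qed

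\subsection[Assumption 1 does not suffice for Proposition 1]
{Assumption~\ref{ass:mix} does not suffice for Proposition~\ref{prop:regret}}
\label{app:joint}

Let $\W=\Z=[0,1]$ and $\ell(w,z)=\mathbf 1_{w\ne z}$, and let $Z_1=\dots=Z_n$ have
the uniform law $\mu$, with $n\ge2$. For each fixed $w$, the variable
$X_v(w)=\mathbf 1_{w=Z_v}$ vanishes almost surely. So Assumption~\ref{ass:mix}
holds on the edgeless graph, with $\chi=1$ and $\phi\equiv0$. However, the point
mass $Q$ at $Z_1$ has $\Ell(Q)-\hEll(Q)=1$. It is therefore enough to exhibit a
strategy whose regret is $o(n)$ uniformly over data sequences, comparators, and
$T\le n$.

We use a variant of exponential weights. Given any sequence $z_1,\dots,z_n$, let
$N_t(z)$ count the occurrences of $z$ in the first $t$ rounds. Let $m_t$ be the
measure $n\mu$ plus an atom of mass $(1+\eta)^{N_t(z)}-1$ at each observed $z$.
Write $W_t\ge n$ for its total mass, and play $\pi_t=m_{t-1}/W_{t-1}$. The gain is
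$g_t=\pi_t(\{z_t\})$, and
\[
W_t-W_{t-1}=\eta(1+\eta)^{N_{t-1}(z_t)}=\eta(W_{t-1}g_t+1)
\le\eta W_{t-1}(g_t+1/n)\,.
\]
For all $w$ and $T\le n$, it follows that
$(1+\eta)^{N_T(w)}\le W_T\le n\exp\big(\eta+\eta\sum_{t\le T}g_t\big)$. Take
logarithms, use $\log(1+\eta)\ge\eta-\eta^2/2$, and set $\eta=\sqrt{2(\log n)/n}$.
This gives
\[
N_T(w)-\sum_{t\le T}g_t\le1+\frac{\log n}\eta+\frac{\eta n}2=1+\sqrt{2n\log n}\,.
\]
Integrating over $w$, we may take every $F_Q$ to be the constant
$1+\sqrt{2n\log n}$. For fixed $\delta$ and large $n$, the conclusion of
Proposition~\ref{prop:regret} then fails with probability one. \qed

\end{document}
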